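\documentclass[aps,reprint,twocolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Limits to Synchronization in Heterogeneous Populations of Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Biological oscillators keep a common rhythm although their natural frequencies differ. We ask how much disorder pulse coupling can overcome, in the thermodynamic limit of the Winfree model with nonnegative pulses and arbitrary coupling strength. For Lorentzian frequencies and sinusoidal phase response curves (PRCs) we find the exact critical heterogeneity of every pulse. Below it, some such PRC and coupling sustain an attracting rhythm. At or above it, the phase distribution becomes stationary for every such PRC, every coupling and every initial density. The supremum over all pulses is a ratio of half-width to central frequency equal to $1/\sqrt3$. Approaching it requires ever steeper pulses, and brief pulses with nearly Type-I PRCs do approach it. Neither assumption can be dropped. A Gaussian population of any mean and width has a periodic collective solution, for a suitable sinusoidal PRC and coupling, whenever the pulse is smooth, even and vanishes near phase $\pi$; we do not address its stability. If pulse and PRC are both free, then for every continuous frequency density obeying a mild tail condition, the supremum of the entrained fraction is exactly the larger of the fractions of positive and negative frequencies. It is approached from initial phases in a suitable arc.
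\end{abstract}
\maketitle

\section{Introduction}

Winfree's model of 1967 describes collective rhythms as a contest between the spread of natural frequencies and an interaction made of two functions: the pulse that each oscillator emits, and the phase response curve (PRC) through which it feels the others \cite{Win67}. In Kuramoto's simpler model, any spread is overcome by enough attractive coupling \cite{Kur84}. With pulses this is not so clear, because strong coupling can also stop the oscillators \cite{AS01}.

Paz\'o and Montbri\'o \cite{PM14} made the question accessible. Using the theory of Ott and Antonsen (OA) \cite{OA08,OA09}, they reduced the model with sinusoidal PRC and Lorentzian frequencies to two ordinary differential equations. Their phase diagrams show synchronization only up to a finite half-width $\Delta$, measured in units of the central frequency. For Dirac pulses and a balanced PRC the boundary reaches $\Delta=2-\sqrt3$. They observed that brief pulses tolerate more heterogeneity, above all for PRCs close to Type I, and suggested that this may help to explain the prevalence of spikes in nature.

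Later work complicated the picture. Gallego, Montbri\'o and Paz\'o \cite{GMP17} obtained the Hopf boundary for Dirac pulses in parametric form. They also found numerically that pulses of intermediate width can do better than narrow ones when the PRC has negative offset, and wondered whether pulse and PRC might be optimized together. Pietras \cite{Pie24} showed that the skewness and timing of pulses strongly affect oscillations in related neuronal networks. These studies follow bifurcations within particular families of pulses. Rigorous nonlinear results on the Winfree model have concentrated on nearly identical oscillators \cite{OKT17} and on oscillator death \cite{Ryo26}. To our knowledge, it was not known whether any bound on heterogeneity holds for all pulses at once.

In this paper we solve the joint optimization. In the setting of Ref.~\cite{PM14} we give a formula for the largest heterogeneity that an arbitrary pulse can synchronize when the sinusoidal PRC and the coupling are chosen freely (Theorem~\ref{t1}). The result is global, in that it covers oscillations of any amplitude and initial densities off the OA manifold. It implies that blurring a pulse never raises this threshold, and that the supremum over pulses is $1/\sqrt3$ (Theorem~\ref{t2}). The supremum is approached in exactly the regime singled out in Ref.~\cite{PM14}.

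We then leave the solvable case, and find that the bound depends on both of its assumptions. Gaussian populations of any width admit periodic collective solutions (Theorem~\ref{t3}). With unrestricted PRCs, the only obstacle to entrainment is the sign of the natural frequency (Theorem~\ref{t4}). For example, no sinusoidal PRC entrains a positive fraction of a Lorentzian population with $\Delta=1/\sqrt3$, whereas a uniformly small deformation of the Type-I sinusoid can entrain almost five sixths of it.

\section{The Winfree Model}

The model is
\begin{equation}
\dot\theta_i=\omega_i+\varepsilon h(t)\,Q(\theta_i),\qquad
h=\frac1N\sum_{j=1}^N P(\theta_j),
\label{model}
\end{equation}
with $\varepsilon>0$ and a $2\pi$-periodic Lipschitz PRC $Q$. By a \emph{pulse} we mean any nonnegative $2\pi$-periodic Lipschitz function $P$ of mean one. The standard examples \cite{AS01} are $P_n=a_n(1+\cos\theta)^n$, which tend to $2\pi\delta(\theta)$ as $n\to\infty$.

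In the limit $N\to\infty$ the frequencies have a density $g(\omega)$, and the distribution $F(\theta|\omega,t)$ of the phases obeys
\begin{equation}
\partial_tF+\partial_\theta[(\omega+\varepsilon hQ)F]=0,\quad
h=\iint PFg\,d\theta\,d\omega .
\label{cont}
\end{equation}
Every initial distribution determines a unique solution, which is transported by the phase flow. An \emph{initial density} is any measurable family $F_0(\cdot|\omega)$ of probability densities. Distances $\|\cdot\|$ between these are taken in $L^1(g\,d\theta\,d\omega)$. The order parameters are $Z_m=\iint e^{im\theta}Fg\,d\theta\,d\omega$. We say that the population \emph{relaxes} if every $Z_m(t)$ has a limit as $t\to\infty$. Its overall phase distribution then converges weakly, and $h$ converges too.

A PRC is \emph{sinusoidal} if
\begin{equation}
Q(\theta)=\sigma-\sin(\theta+\beta),\qquad \sigma,\beta\in\mathbb R .
\label{prc}
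\end{equation}
This family is closed under $Q\to-Q$, so it includes inhibitory coupling. The phase diagrams of Ref.~\cite{PM14} for a single population use $\sigma=\sin\beta$, and $\beta=\pi/2$ then gives the Type-I curve $1-\cos\theta$.

In Secs.~\ref{s3}--\ref{s5} the PRC is sinusoidal and $g$ is Lorentzian, with its center scaled to one:
\begin{equation}
g(\omega)=\frac{\Delta/\pi}{(\omega-1)^2+\Delta^2},\qquad \Delta>0 .
\label{lor}
\end{equation}

\section{Low-dimensional dynamics for arbitrary pulses}
\label{s3}

Write a nonzero point of the unit disk as $Z=e^{i\Psi-s}$, with $s>0$. The Poisson kernel and the harmonic extension of the pulse are
\begin{equation}
K_Z(\theta)=\frac{\sinh s}{\cosh s-\cos(\Psi-\theta)},\quad
H(Z)=\int_0^{2\pi}\! PK_Z\frac{d\theta}{2\pi},
\label{H}
\end{equation}
with $K_0=1$. Note that $H\ge\min K_Z=\tanh(s/2)>0$.

The variable $z=e^{i\theta}$ of one oscillator satisfies
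\begin{equation}
\begin{split}
\dot z&=i\omega z+\varepsilon h(t)\,q(z),\\
q(z)&=i\sigma z+\tfrac12\left(e^{-i\beta}-e^{i\beta}z^2\right).
\end{split}
\label{ric}
\end{equation}
Its flow consists of M\"obius maps \cite{MMS09}, which makes the hyperbolic metric of the disk a natural tool \cite{CEM17}. A holomorphic field $X$ stretches hyperbolic lengths at the rate
\[
\mathcal S[X]=\re X'+\frac{2\re(\bar zX)}{1-|z|^2},
\]
and hyperbolic areas at twice this rate. Direct substitution gives
\begin{equation}
\mathcal S[q]=0,\qquad
\mathcal S[i\omega z]=-\im\omega\;\frac{1+|z|^2}{1-|z|^2}.
\label{stretch}
\end{equation}

The reduced equation of Ref.~\cite{PM14} is
\begin{equation}
\dot Z=(i-\Delta)Z+\varepsilon H(Z)\,q(Z).
\label{ode}
\end{equation}
Its field is real analytic in the disk, and it points inward on all circles $|Z|=\text{const}$ close to the boundary. Attraction to the OA manifold is known under regularity assumptions \cite{OA09,DF18}. We include a short proof for all initial densities. It passes from complex to real frequencies by weak convergence, as in the spectral theory of Ref.~\cite{BP00}.

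\begin{lemma}\label{l1}
Let $h(t)$ be the mean field generated by an initial density $F_0$. Let $Z(t)$ solve Eq.~\eqref{ric} with $\omega=1+i\Delta$ and any $|Z(0)|<1$. Then $Z_m-Z^m\to0$ for all $m\ge1$, and $h-H(Z)\to0$. Moreover, at all times,
\begin{equation}
|h-H(Z)|\le \|F_0-K_{Z(0)}/2\pi\|\,\max P .
\label{err}
\end{equation}
\end{lemma}

\begin{proof}
Regard $h(t)$ as given, so that Eq.~\eqref{cont} is linear, and let $M_{t,\omega}$ be the flow map of Eq.~\eqref{ric}. For $\im\omega\ge0$ it maps the disk into itself, holomorphically in $\omega$. For real $\omega$ it carries $K_{Z(0)}$ to the Poisson kernel at $M_{t,\omega}(Z(0))$. The order parameters issued from $K_{Z(0)}/2\pi$ are therefore
\[
\int g(\omega)\,[M_{t,\omega}(Z(0))]^m\,d\omega=Z(t)^m ,
\]
and their mean field is $H(Z)$. Transport preserves $L^1$ distances, which gives Eq.~\eqref{err}.

The difference $g\,(F_0-K_{Z(0)}/2\pi)$ is an $L^1$ limit of finite sums of terms $c(\omega)e^{-ik\theta}$, with $k\ne0$ and $c\in L^1$. Such a term contributes $2\pi\int c(\omega)a(t,\omega)\,d\omega$ to $Z_m$, where $a$ is the coefficient of $z^k$ in $M_{t,\omega}(z)^m$. The function $a$ is bounded by one and holomorphic for $\im\omega>0$. There it tends to zero as $t\to\infty$, because by Eq.~\eqref{stretch} $M_{t,\omega}$ contracts hyperbolic distances by a factor $e^{-t\im\omega}$ or less. Hence $\int ca\,d\omega\to0$ whenever $c$ is a Lorentzian. Lorentzians span a dense subspace of $L^1$, so the same holds for all $c$. This proves $Z_m-Z^m\to0$. Uniform approximation of $P$ by trigonometric polynomials gives the claim for $h$.
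\end{proof}

We say that the population has an \emph{attracting rhythm} if Eq.~\eqref{ode} has an asymptotically stable limit cycle that is the limit set of $Z_1(t)$ for a nonempty open set of initial densities.

\begin{lemma}\label{l2}
Suppose that the field \eqref{ode} points into a compact topological disk that contains exactly one equilibrium, at which the Jacobian has positive trace and determinant. Then there is an attracting rhythm.
\end{lemma}

\begin{proof}
By the Poincar\'e--Bendixson theorem, the periodic orbits in this domain form a nonempty compact family nested around the equilibrium. By analyticity, a nonisolated one has the identity as its return map. The union of the nonisolated orbits is thus open and closed in the punctured domain, and so it is empty. There are therefore finitely many cycles. The innermost attracts from inside, the outermost attracts from outside, and between neighbors all orbits spiral the same way. Hence some cycle attracts from both sides.

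Take $Z(0)$ on this cycle and $F_0$ near $K_{Z(0)}/2\pi$. By Lemma~\ref{l1}, $Z(t)$ solves Eq.~\eqref{ode} up to an error that is uniformly small and tends to zero. A Lyapunov function for the cycle shows that $Z(t)$ approaches it, and so does $Z_1(t)$. The limit set is invariant under Eq.~\eqref{ode}, so it is the whole cycle.
\end{proof}

\section{Critical heterogeneity of a pulse}
\label{s4}

For any pulse define
\begin{equation}
\Delta_*(P)=\sup_{\Psi,\;s>0}\;
\frac{-\partial_\Psi H}{\partial_sH+2H\coth s}.
\label{star}
\end{equation}
The denominator is positive by Harnack's inequality $|\nabla H|\le H/\sinh s$, where $\nabla=(\partial_\Psi,\partial_s)$; see Eq.~\eqref{unit} below.

\begin{theorem}\label{t1}
Let $g$ be the Lorentzian \eqref{lor} and $P$ any pulse.

(a) If $\Delta\ge\Delta_*(P)$, the population relaxes for every sinusoidal PRC, every $\varepsilon$ and every initial density.

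(b) If $\Delta<\Delta_*(P)$, there is a sinusoidal PRC, with $\sigma>1$, for which every sufficiently large $\varepsilon$ gives an attracting rhythm.
\end{theorem}

The proof rests on a Dulac function that eliminates both the PRC and the coupling. Let $X$ be the field \eqref{ode}, and divide the hyperbolic area density by the mean field:
\[
\rho=\frac1{(1-|Z|^2)^2\,H}.
\]
The coupling term of $\rho X$ is $\varepsilon q/(1-|Z|^2)^2$, which has zero divergence by Eq.~\eqref{stretch}. The remaining term describes the motion $\dot\Psi=1$, $\dot s=\Delta$. Since $(1+|Z|^2)/(1-|Z|^2)=\coth s$, we get
\begin{equation}
\begin{split}
\operatorname{div}(\rho X)&=\rho D,\\
D&=-2\Delta\coth s-\frac{\partial_\Psi H+\Delta\,\partial_sH}{H}.
\end{split}
\label{dulac}
\end{equation}
The function $D$ does not contain $\varepsilon$, $\sigma$ or $\beta$. It is nonpositive everywhere exactly when $\Delta\ge\Delta_*(P)$. At an equilibrium it equals the trace of the Jacobian.

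\begin{proof}[Proof of (a)]
The function $D$ is analytic and equals $-2\Delta$ at $Z=0$, so it is negative almost everywhere. The $\rho$-area of any region compactly contained in the disk therefore decreases strictly along the flow. This excludes Jordan curves made of orbits, since their interiors would be invariant. In particular, there are no periodic orbits and no homoclinic or heteroclinic cycles.

Next, the equilibria are finite in number. For $u>0$, the roots of $(i-\Delta)Z+uq(Z)=0$ have a product of modulus one. Neither lies on the unit circle, where the radial component of this field is $-\Delta$. So exactly one root $Z(u)$ lies in the disk. It is analytic in $u$ and tends to $0$ with $u$. Equilibria correspond to zeros of the analytic function $u-\varepsilon H(Z(u))$, which is negative for small $u$ and positive for large $u$. There are finitely many of these.

By Lemma~\ref{l1}, $Z(t)$ solves an asymptotically autonomous equation with limit \eqref{ode}. It stays in a compact subset of the disk because $h$ is bounded. We apply Thieme's trichotomy \cite{Thi92}: if the planar limit system has finitely many equilibria, the limit set of such a solution is a single equilibrium, or contains a periodic orbit of the limit system, or contains equilibria cyclically chained by orbits of the limit system. Only the first case is possible. Thus $Z(t)$ converges, and by Lemma~\ref{l1} so does every $Z_m$.
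\end{proof}

\begin{proof}[Proof of (b)]
Choose $\zeta_0=\Psi_0+is_0$ at which $D>0$, and take
\[
Q(\theta)=\cosh s_0-\cos(\theta-\Psi_0).
\]
The origin $Z=0$ is not an equilibrium. Elsewhere, in the variable $\zeta=\Psi+is$, Eq.~\eqref{ode} reads
\[
\dot\zeta=\varepsilon H\left[Q(\zeta)+\frac{1+i\Delta}{\varepsilon H}\right].
\]
At an equilibrium the real part of the bracket gives $\cos(\Psi-\Psi_0)\cosh s>\cosh s_0$. Hence $s>s_0$ and $H\ge\tanh(s_0/2)$. As $\varepsilon\to\infty$, all equilibria must therefore approach $\zeta_0$, the only zero of $Q$ with $s>0$ modulo $2\pi$. This zero is simple. By the implicit function theorem, for large $\varepsilon$ there is exactly one equilibrium, and its determinant is positive. Its trace is $D>0$. Lemma~\ref{l2} applies to a disk $|Z|\le\text{const}$ close to the unit disk.
\end{proof}

The quantity \eqref{star} can be evaluated without solving any differential equation. For the classical pulse $1+\cos\theta$, maximizing over $\Psi$ and putting $x=e^{-2s}$ gives
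\[
\Delta_*^2=\max_{0<x<1}\frac{x(1-x)}{4+11x+9x^2}=\frac{8\sqrt6-19}{23},
\]
so $\Delta_*\approx0.161$. For the Poisson pulse of width $w$, $P=\sinh w/(\cosh w-\cos\theta)$, the same step gives
\[
\frac{\Delta_*}{\sqrt{1+\Delta_*^2}}=\max_{s>0}\frac{\tanh s}{2\sinh(s+w)},
\]
which increases strictly to $1/2$ as $w$ decreases to zero.

\section{Limit of brief pulses}
\label{s5}

We now optimize over the pulse. It is convenient to write $\Delta=\tan\phi$, so that $\Delta=1/\sqrt3$ means $\phi=\pi/6$.

\begin{theorem}\label{t2}
Consider Lorentzian frequencies and sinusoidal PRCs.

(a) Every pulse has $\Delta_*(P)<1/\sqrt3$. More precisely, let $2\sin\phi=1-\delta$ with $0<\delta\le1/256$ and $0<\phi<\pi/6$. If $\Delta_*(P)>\tan\phi$, the Lipschitz constant of $P$ is at least $1/(100\,\delta)$.

(b) For every probability measure $\mu$ on the circle, $\Delta_*(P*\mu)\le\Delta_*(P)$.

(c) For every $\Delta<1/\sqrt3$ there are $\beta<\pi/2$, as close to $\pi/2$ as desired, and $\varepsilon>0$ such that the PRC with $\sigma=\sin\beta$ and the pulse $P_n$ give an attracting rhythm for all large $n$.
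\end{theorem}

Thus the two-parameter family of pulses and PRCs used in Ref.~\cite{PM14} already reaches the supremum over all pulses and all sinusoidal PRCs. Part (b) is consistent with the intermediate optimal widths of Ref.~\cite{GMP17}, because there the PRC is held fixed.

\begin{proof}[Proof of (a) and (b)]
Differentiating Eq.~\eqref{H}, with $\chi=\Psi-\theta$, gives
\begin{equation}
\begin{split}
\sinh s\;\nabla K_Z&=K_Z\,\mathbf n,\\
\mathbf n&=\frac{(-\sinh s\sin\chi,\;1-\cosh s\cos\chi)}{\cosh s-\cos\chi}.
\end{split}
\label{unit}
\end{equation}
One checks that $\mathbf n$ is a unit vector with second component $n_s=\cosh s-K_Z\sinh s$. As $\theta$ varies it turns once around the circle, with angular speed $K_Z$. Let $\alpha\in[-\pi,\pi]$ be the angle from $-(\cos\phi,\sin\phi)$ to $\mathbf n$. Then $f=P/H$, as a function of $\alpha$, has integral $2\pi$, and $D>0$ is equivalent to
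\begin{equation}
\frac1{2\pi}\int f\cos\alpha\,d\alpha>2\sin\phi\,\cosh s .
\label{harn}
\end{equation}
The left side is at most one, which is the origin of the value $\phi=\pi/6$.

Under the hypothesis of (a), Eq.~\eqref{harn} holds at some point. Since $1-\cos\alpha\ge\alpha^2/5$, it gives $\int f\alpha^2d\alpha<10\pi\delta$. The interval $|\alpha|\le4\sqrt\delta$ therefore carries an integral of at least $11\pi/8$, and $f>\delta^{-1/2}/2$ somewhere on it. The same bound shows that $f<\delta^{-1/2}/4$ somewhere on $[4\sqrt\delta,8\sqrt\delta]$. So $f$ has Lipschitz constant at least $1/(48\delta)$ on $|\alpha|\le1/2$.

On this range $n_s=-\sin(\phi+\alpha)\le0$, because $\phi>1/2$. Hence $K_ZH\ge\coth s\,\tanh(s/2)\ge1/2$, and $|df/d\alpha|\le2|P'|$. This proves the stated bound. Letting $\delta\to0$ shows that $\Delta_*(P)\ge1/\sqrt3$ is impossible.

For (b), the condition $HD\le0$ is a linear inequality in $P$ that is invariant under rotations. It is therefore preserved by convolution with $\mu$.
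\end{proof}

\begin{proof}[Proof of (c)]
Pass to the upper half-plane by $V=x+iy=i(1+Z)/(1-Z)$, essentially as in Refs.~\cite{MPR15,GMP17}. As $n\to\infty$, $H$ tends to $y$ together with its derivatives, uniformly on compact sets. The hypotheses of Lemma~\ref{l2} persist under $C^1$-small perturbations, so it suffices to verify them for $H=y$. After rescaling time, Eq.~\eqref{ode} becomes
\begin{equation}
\dot V=\tfrac12e^{i\phi}(1+V^2)+y\,(A+kV),
\label{V}
\end{equation}
with $(A,k)=\varepsilon\cos\phi\,(\sin\beta,\cos\beta)$. Using $\coth s=(1+x^2+y^2)/(2y)$, Eq.~\eqref{dulac} gives
\[
D=-x-\Delta\,\frac{3+3x^2+y^2}{2y}.
\]

Let $V_0=re^{2\pi i/3}$. There $D=\frac r2(1-\sqrt3\Delta)-\sqrt3\Delta/r$, which is positive for large $r$. Define the real numbers $A$ and $k$ by requiring $V_0$ to be an equilibrium. As $r\to\infty$,
\[
k\to\tfrac23\sin(\phi+\pi/3),\qquad A\to+\infty .
\]
So for large $r$ these values correspond to some $\varepsilon>0$ and some $\beta$ just below $\pi/2$, and they satisfy $0<2k\sin\phi<1$.

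To see that $V_0$ is the only equilibrium with $y>0$, write the equilibrium condition as $1+V^2+2ye^{-i\phi}(A+kV)=0$. Its imaginary part gives $x=x_0-\eta y$, where
\[
x_0=\frac{A\sin\phi}{1-k\sin\phi},\qquad \eta=\frac{k\cos\phi}{1-k\sin\phi}.
\]
Its real part is then a quadratic in $y$ with constant term $1+x_0^2$ and leading coefficient $-(1+\eta^2)(1-2k\sin\phi)<0$. There is exactly one positive root, and it is simple. Hence the equilibrium is unique and nondegenerate.

It remains to find a trapping domain. With $V=\varrho e^{i\psi}$, let $\mathcal L=\log\varrho+C\cos(\psi+\phi)$. For large $\varrho$,
\[
\dot{\mathcal L}=\frac\varrho2\left[\cos(\psi+\phi)+2k\sin\psi-C\sin^2(\psi+\phi)\right]+O(1).
\]
On $0\le\psi\le\pi$, the last term of the bracket vanishes only at $\psi=\pi-\phi$, where the bracket equals $2k\sin\phi-1<0$. For large $C$ the bracket is thus negative on the whole interval. Also $\dot y>0$ on the real axis. The field therefore points into $\{\mathcal L\le c,\ y\ge y_1\}$ for $c$ large and $y_1>0$ small. The single equilibrium inside has index one, so its determinant is positive, and its trace has the sign of $D$.
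\end{proof}

\section{Gaussian frequencies}

The Lorentzian distribution is usually adopted for convenience, in the hope that other unimodal distributions behave similarly. For the existence of a critical heterogeneity this hope fails.

\begin{theorem}\label{t3}
Let $g$ be Gaussian, with any mean and any positive variance. Let $P$ be a $C^\infty$ even pulse that vanishes near $\theta=\pi$. Then, for some sinusoidal PRC with $0<\sigma<1$ and some $\varepsilon>0$, Eq.~\eqref{cont} has a time-periodic solution with nonconstant mean field. Locked oscillators are represented in it by point masses.
\end{theorem}

The solution arises in a Hopf bifurcation at very strong coupling, where the pulses come from the far tail of $g$. We make no claim about its stability.

\begin{proof}
\emph{Periodic response.} Up to a rotation, we may use the PRC $\sigma+\cos\theta$ and the pulse $P(\theta-\gamma)$, with $\gamma$ small. Let $H=\re\Phi$ be the harmonic extension of this pulse, with $\Phi$ holomorphic and smooth up to the boundary. Put $w=1/(\varepsilon h)$ and $d\tau=dt/w$. Equation~\eqref{ric} becomes
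\begin{equation}
\frac{dZ}{d\tau}=icZ+\frac i2(1+Z^2),\qquad c=\sigma+\omega w .
\label{gric}
\end{equation}
Prescribe $w=w_0e^{\xi(\nu\tau)}$, where $\xi$ is continuous, $2\pi$-periodic and of zero mean. For $\im\omega>0$ the period map sends the closed disk into the open disk. So there is a unique periodic solution $Z(\tau,\omega)$ in the disk, and it is holomorphic in $\omega$. By Fatou's theorem it has boundary values for almost every real $\omega$, and these are periodic solutions too. The distributions $K_Z/2\pi$, read as point masses when $|Z|=1$, solve the transport equation with this input. Their mean field is
\begin{equation}
h[\xi]=\re\int_{\mathbb R+i}g(\omega)\,\Phi(Z(\tau,\omega))\,d\omega .
\label{shift}
\end{equation}
On the shifted contour the contraction is uniform, and derivatives of $Z$ with respect to $(\xi,\nu)$ grow at most polynomially in $\omega$. Hence $h[\xi]$, as a continuous function of $\nu\tau$, depends smoothly on $(\xi,\nu,\gamma)$ near $\xi=0$, where it is a positive constant $h_0$. The input is self-consistent for some $\varepsilon>0$ exactly when
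\[
\mathcal F(\xi,\nu,\gamma):=\xi+\log h[\xi]-\langle\log h[\xi]\rangle=0,
\]
where the brackets denote the average over a period. We seek a zero with $\xi\ne0$.

\emph{Linearization.} At $\xi=0$ we have $Z=\Omega-c$, with $\Omega=\sqrt{c^2-1}\sim c$ in the upper half-plane. Perturbations obey $d\,\delta Z/d\tau=i\Omega\,\delta Z+i(c-\sigma)Z\xi$. By Eq.~\eqref{shift}, $\partial_\xi\mathcal F$ is the identity plus convolution with a bounded kernel, which is a compact operator. It multiplies the $k$th harmonic by $E(ik\nu,\gamma)$, where
\begin{equation}
E(\lambda,\gamma)=1+\frac1{h_0}\int_{\mathbb R}g(\omega)(c-\sigma)\,J\,d\omega ,
\label{E}
\end{equation}
\[
J=\begin{cases}
\dfrac{\lambda\,\partial_\Psi H+\Omega\,\partial_sH}{\lambda^2+\Omega^2},&|c|>1,\\[2ex]
\dfrac{P'(\theta_c-\gamma)}{\lambda+|\Omega|},&|c|<1,
\end{cases}
\]
and $\theta_c=\arccos(-c)$. Here we used $iZ\Phi'=\partial_\Psi H-i\partial_sH$ and returned the contour to the real axis for $\re\lambda>0$. Values at imaginary $\lambda$ are limits from the right.

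\emph{The limit $w_0\to0$.} Since $P$ vanishes near $\pi$, there is $c_1\in(0,1)$ such that $J=0$ for $c_1\le c<1$ and small $\gamma$. Fix $\sigma\in(\frac{1+c_1}2,1)$ and put $\nu_0=\sqrt{1-\sigma}$. Choose $d>0$ so small that $\sigma-c_1\ge1-\sigma+d$ and $\Omega<\nu_0/4$ on $[1,1+2d]$. Split the integral \eqref{E} using a cutoff supported on $1\le c\le1+2d$ that is smooth for $c>1$ and equals one on $[1,1+d]$. Let $\lambda$ be imaginary with $|\lambda|\ge\nu_0/2$, and let $v$ be the variance of $g$.

In the outer part, $|c-\sigma|\ge1-\sigma+d$. The poles $c=\pm\sqrt{1+|\lambda|^2}$ are simple and stay away from the branch points $\pm1$. Splitting $J$ into partial fractions gives coefficients that are bounded in $\lambda$. The resulting Cauchy integrals and their first derivatives in $(\lambda,\gamma)$ are controlled by two derivatives of the numerator near the poles and by its integral elsewhere. Uniformly in $\lambda$, they are thus at most
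\[
\exp\left[-\frac{(1-\sigma+d)^2}{2vw_0^2}+O(1/w_0)\right].
\]
The range $1\le c\le1+d/2$ gives a lower bound on $h_0$ of the same form, with $d/2$ in place of $d$. The outer part is therefore negligible. The same comparison, with $d$ arbitrarily small, shows that the probability measure $gH\,d\omega/h_0$ concentrates at $c=1^+$.

In the inner part, $Z=-e^{-s}$ and $\Omega=\sinh s$. Near these points $H=U(\Psi-\gamma,s)\sinh s$, where
\[
U(\psi,s)=\int_0^{2\pi}\frac{P(\theta)}{\cosh s-\cos(\psi-\theta)}\frac{d\theta}{2\pi}
\]
is smooth and positive near $(\pi,0)$. Put $a(\gamma)=\partial_\psi\log U(\pi-\gamma,0)$. Then $J/H\to(1+\lambda a)/\lambda^2$ as $c\to1^+$. Consequently
\begin{equation}
E(\lambda,\gamma)\to1+(1-\sigma)\,\frac{1+\lambda\,a(\gamma)}{\lambda^2}
\label{Elim}
\end{equation}
as $w_0\to0$, uniformly and together with first derivatives.

\emph{Bifurcation.} We have $a(0)=0$ because $P$ is even, and $a'(0)\ne0$ because $1/(1-\cos\theta)$ is strictly convex on $(0,2\pi)$. So at $\lambda=i\nu$ the limit \eqref{Elim}, as a map from $(\nu,\gamma)$ to $\mathbb C$, has a nondegenerate zero at $(\nu_0,0)$. Its value at $\lambda=ik\nu_0$, $\gamma=0$ is $1-k^{-2}$. Fix $w_0$ small. Then $E(i\nu,\gamma)$ has a nondegenerate zero nearby, at which $E(ik\nu,\gamma)\ne0$ for all $|k|\ge2$. By the Fredholm alternative, $\partial_\xi\mathcal F$ is invertible there on the functions $\chi$ that lack the harmonics $0,\pm1$.

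As in the Hopf theorem of Ref.~\cite{CR77}, the implicit function theorem now solves
\[
r^{-1}\mathcal F\big(r(\cos+\chi),\nu,\gamma\big)=0
\]
for $(\chi,\nu,\gamma)$ at all small $r\ne0$. Returning to the time $t$ gives the desired solution.
\end{proof}

\section{General PRCs: The largest entrained fraction}

Finally we remove the restriction \eqref{prc}. No reduction is available, so we work with the oscillators themselves. A set of oscillators is \emph{entrained} if their phases, lifted to the real line, stay at bounded distance from one another and grow in modulus at least linearly with time. In the situation of Theorem~\ref{t1}(a) such sets have zero mass. Indeed, $\varepsilon h$ tends to a constant $u$, and the mean frequency $\pm\sqrt{(\omega+u\sigma)^2-u^2}$ of the rotating oscillators is strictly monotone in $\omega$.

Let $p=\int_0^\infty g\,d\omega$. After the reflection $(\theta,\omega)\to(-\theta,-\omega)$ if necessary, we may assume $p\ge1/2$.

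\begin{theorem}\label{t4}
Let $g$ be a continuous density with $p\ge1/2$, and suppose that
\begin{equation}
(\log b)^2\int_b^\infty g\,d\omega\to0\qquad(b\to\infty).
\label{tail}
\end{equation}

(a) Whatever the pulse, PRC, coupling and initial state, an entrained set has mass at most $p$.

(b) For every $\eta\in(0,1/2)$ there are a smooth pulse, a smooth PRC with $|Q-(1-\cos\theta)|<\eta$, a coupling and an open arc with the following property. Every solution whose phases all start in the arc has an entrained set of mass greater than $p-\eta$. The same choice works for Eq.~\eqref{model} with $N$ frequencies drawn independently from $g$, with probability tending to one as $N\to\infty$.
\end{theorem}

All Lorentzian and Gaussian densities satisfy Eq.~\eqref{tail}. For the density \eqref{lor}, $p=\frac12+\frac1\pi\arctan(1/\Delta)$, which is $5/6$ at $\Delta=1/\sqrt3$.

\begin{proof}[Proof of (a)]
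It suffices to show that oscillators with $\omega_i>0>\omega_j$ cannot be entrained together. If $Q$ has a zero, $\theta_i$ cannot cross it backward and $\theta_j$ cannot cross it forward. A bounded difference then forces both phases to be bounded. If $Q$ has no zero, the coupling terms cancel in
\[
\frac d{dt}\int_{\theta_j}^{\theta_i}\frac{d\theta}{|Q|}
=\frac{\omega_i}{|Q(\theta_i)|}-\frac{\omega_j}{|Q(\theta_j)|}
\ge\frac{\omega_i-\omega_j}{\max|Q|},
\]
so the difference is unbounded.
\end{proof}

For (b) we arrange a burst that collects the oscillators once per cycle, in the spirit of absorption in integrate-and-fire networks \cite{MS90,SU00}. A small negative dip of the PRC acts as a gate, which holds the leaders while the mean field is high. An exponential ramp ensures that the mean field rises before they get there. The oscillators that we do not control are allowed to behave in the worst possible way.

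\begin{proof}[Proof of (b)]
\emph{Constants.} Choose $\kappa\in(0,1)$ and $b_0$ such that
\[
m=\int_{2\kappa}^{b_0}\!g\,d\omega>p-\eta,\qquad
I=\int_{2\kappa}^{b_0}\frac g\omega\,d\omega>60\,g(\kappa).
\]
This is possible because, as $\kappa\to0$, either $g(\kappa)\to0$ or $I\to\infty$. For large $b$ put
\begin{gather*}
\Lambda=b^3,\qquad \ell=\log\Lambda,\qquad M=2e^{10}b\ell/m,\\
L=2IM\ell,\qquad W=8M\ell=4L/I .
\end{gather*}
Both $L$ and $W$ are of order $b\log^2b$. Take $B>b$ such that the frequencies $|\omega|>B$ have mass less than $1/(\Lambda L)$. We call these oscillators \emph{extreme}. The others are \emph{resting} if $-B\le\omega<\kappa$, \emph{regular} if $\kappa(1+10/L)\le\omega\le b$, and \emph{stray} otherwise. The \emph{core} consists of the regular oscillators with $2\kappa\le\omega\le b_0$. For large $b$,
\begin{equation}
\frac{5L}I\int_{\rm stray}\frac g\omega\,d\omega<1 .
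\label{stray}
\end{equation}
Indeed, the band next to $\kappa$ contributes less than $5/6$, and the range $\omega>b$ contributes $o(1)$ by Eq.~\eqref{tail}.

\emph{Pulse and PRC.} Rescaling phase and time by a common factor leaves the frequencies unchanged, so we may work on a circle of any length. We also absorb $\varepsilon$ and the normalization of $P$ into $Q$, so that $\dot\theta=\omega+hQ$. Divide the circle into four consecutive arcs, and choose smooth $P$ and $Q$, with $1\le P\le\Lambda$, as follows.

(i) On the \emph{track}, $P=1$ and $Q>0$. The coordinate $x=\int d\theta/Q$ runs from $0$ to $L$, and $\int dx/Q\le1/B$.

(ii) On the \emph{ramp}, $x$ continues from $L$ to $L+\ell$, with $Q=Me^{L-x}$ and $e^{x-L-1}\le P\le e^{x-L}$.

(iii) On the \emph{summit}, $Q\ge0$. This arc consists of a plateau of length $W/\Lambda$, where $P=\Lambda$ and $Q=0$, between two flanks on which $P$ is monotone. The flanks are so short that $\int P\,d\theta\le\kappa/2$ over their union and the summit has length at most $\kappa/2$.

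(iv) The \emph{gate} has length $\kappa/2$, with $P=1$ and $Q\ge-\kappa$. It contains a point $\theta_+$ where $Q=2B$, followed by a point $\theta_-$ where $Q=-\kappa$.

The last three arcs have total length at most $M+\kappa$, whatever the length of the circle. Take the circle very long. On the track let $Q$ be a multiple of the rescaled curve $Q_0=1+\eta/2-\cos\theta$, apart from a very short final piece where it drops to $M$. The multiple is fixed by the $x$-length $L$ and grows with the circle, so (i) holds. Place the other arcs at the minimum of $Q_0$, and keep $Q$ below this multiple of $Q_0$ on them. After scaling back, the PRC differs from $1-\cos\theta$ by less than $\eta$.

The initial arc is $(\theta_+,\theta_-)$. Since $h\ge1$, resting oscillators never leave it. Oscillators with $\omega>0$ move forward everywhere outside the gate, with speed at least $\omega$.

\emph{The cycle.} Call $\int(P(\theta_i)-1)\,dt$ the \emph{emission} of an oscillator. Over the whole circle,
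\[
\int(P-1)\,d\theta\le M\ell+W+\kappa/2\le5L/I .
\]
So one passage through ramp and summit emits at most $5L/(I\omega)$. Emissions of groups are weighted by mass. Say that the population is \emph{ready} if every regular oscillator lies between the end of the ramp and $\theta_-$, and the regular oscillators will emit a total of at most one before reaching $\theta_-$. The initial state is ready. Starting from a ready state at $t=0$, we show that the population is ready again at a time between $2L/5$ and $4L$, with each regular oscillator one turn further on. By induction, the regular oscillators are then entrained.

\emph{Step 1: release.} Let $\tau=\int_0^th\,dt'$. Then $\tau-t$ is the total emission since $t=0$. On track and ramp,
\begin{equation}
\frac{dx}{d\tau}=1+\frac{\omega}{hQ}.
\label{x}
\end{equation}
For $0<\omega\le B$, the second term adds at most one to $x$ along the track, by (i). Therefore, while $\tau\le L-2$, no regular oscillator reaches the ramp, and no stray one makes more than one passage. In this period the regular, stray and extreme classes each emit at most one, by readiness, Eq.~\eqref{stray} and the choice of $B$. Hence $\tau\le t+3$.

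Since $Q\ge-\kappa$, a regular oscillator has then advanced by at least
\[
\omega t-\kappa\tau\ge(\omega-\kappa)t-3\kappa .
\]
It needs an advance of at most $\kappa$ to enter the track. So the core has entered by $t=4$, when $\tau\le7$. All regular oscillators have entered by $t=2L/5$, when $\tau$ is still below $L-2$.

\emph{Step 2: ascent.} From now on the core satisfies $x\ge\tau-7$ until it leaves the ramp. We claim that every regular oscillator has $x<\tau+2$ up to $\tau_1=L+\ell-3$. As long as this holds, none has left the ramp, and the core ensures $h\ge me^{\tau-8-L}$. A regular oscillator on the ramp has $Q\ge Me^{L-\tau-2}$, and so
\[
hQ\ge mMe^{-10}=2b\ell .
\]
It spends a $\tau$-interval of at most $\ell$ there, so the second term of Eq.~\eqref{x} adds at most $1/2$ to $x$. Thus $x\le\tau+3/2$, and the claim follows by continuity.

At $\tau_1$ the entire core is on the ramp, with $x\ge L+\ell-10$. Let $\mathsf A$ be the arc from that value of $x$ to the end of the plateau. On it, $P\ge e^{-11}\Lambda$.

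\emph{Step 3: collection.} Let $t_2$ be the first time after $\tau_1$ at which $h\le2b/\kappa$. Before $t_2$, a regular oscillator at $\theta_-$ would have negative velocity, so none passes that point.

We have $t_2\le4L$. Indeed, $\tau_1$ is reached by $t=L+\ell$. Unless $t_2$ comes first, all regular oscillators are in the gate after a further time $L+\ell+1$, and they emit nothing there. Over the next $\tau$-interval of length $L-2$ the other classes emit at most two, as in Step~1. This forces $h\le2$ at some moment.

At $t_2$, the mass in $\mathsf A$ is at most
\[
\mu_{\mathsf A}=\frac{2e^{11}b}{\kappa\Lambda}=O(b^{-2}).
\]
Every core oscillator outside $\mathsf A$ has crossed the plateau since $\tau_1$, at speed exactly $\omega$. For large $b$ this gives
\[
\tau(t_2)-\tau_1\ge W\left(I-\frac{\mu_{\mathsf A}}\kappa\right)\ge2L>L+\ell .
\]
By Eq.~\eqref{x}, every regular oscillator has therefore passed the end of the ramp. Those still in $\mathsf A$ will emit at most $5L\mu_{\mathsf A}/(I\kappa)=o(1)$. Those on the second flank will emit at most $1/2$, by (iii). The population is ready at $t_2$, as required.

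Once the constants are fixed, the distribution of frequencies enters Steps 1--3 only through four averages: the mass of the core, its integral of $1/\omega$, the stray integral \eqref{stray}, and the extreme mass. All the inequalities tolerate small changes of these. The statement for finite $N$ follows from the law of large numbers.
\end{proof}

\section{Conclusions}

In the Winfree model with Lorentzian frequencies and sinusoidal PRC, each pulse has an exact critical heterogeneity, Eq.~\eqref{star}. The reason is that the coupling preserves hyperbolic area once time is measured by the mean field. Harnack's inequality then limits how strongly a nonnegative pulse can oppose the contraction caused by disorder, and it is saturated only by a Dirac pulse. This gives a precise sense in which spikes are optimal, as Paz\'o and Montbri\'o anticipated, and it yields the sharp bound $1/\sqrt3$.

The bound is a property of the solvable model. Gaussian tails allow periodic solutions at any width, and a uniformly small change of the PRC, with a suitable pulse, can entrain nearly all oscillators of positive frequency. Statements about the absence of rhythms drawn from the reduced equations should therefore be transferred to other populations with care.

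Three questions remain open. Equation~\eqref{star} optimizes over sinusoidal PRCs, so for one prescribed PRC it is only an upper bound, and the exact value is not determined. We do not know whether the Gaussian rhythms can be made attracting. Finally, Theorem~\ref{t4} starts from clustered phases, and it would be interesting to know whether the same fraction can be entrained from an incoherent state.

\begin{thebibliography}{99}
\bibitem{Win67} A.~T. Winfree, J. Theor. Biol. \textbf{16}, 15 (1967).
\bibitem{Kur84} Y. Kuramoto, \emph{Chemical Oscillations, Waves, and Turbulence} (Springer, Berlin, 1984).
\bibitem{AS01} J.~T. Ariaratnam and S.~H. Strogatz, Phys. Rev. Lett. \textbf{86}, 4278 (2001).
\bibitem{PM14} D. Paz\'o and E. Montbri\'o, ``Low-dimensional dynamics of populations of pulse-coupled oscillators,'' Phys. Rev. X \textbf{4}, 011009 (2014).
\bibitem{OA08} E. Ott and T.~M. Antonsen, Chaos \textbf{18}, 037113 (2008).
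\bibitem{OA09} E. Ott and T.~M. Antonsen, Chaos \textbf{19}, 023117 (2009); E. Ott, B.~R. Hunt, and T.~M. Antonsen, Chaos \textbf{21}, 025112 (2011).
\bibitem{GMP17} R. Gallego, E. Montbri\'o, and D. Paz\'o, ``Synchronization scenarios in the Winfree model of coupled oscillators,'' Phys. Rev. E \textbf{96}, 042208 (2017).
\bibitem{Pie24} B. Pietras, ``Pulse shape and voltage-dependent synchronization in spiking neuron networks,'' arXiv:2304.09813.
\bibitem{OKT17} W. Oukil, A. Kessi, and Ph. Thieullen, ``Synchronization hypothesis in the Winfree model,'' arXiv:1507.06061.
\bibitem{Ryo26} S.-Y. Ryoo, ``Almost global convergence of the Winfree model,'' arXiv:2601.01203.
\bibitem{MMS09} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{CEM17} B. Chen, J.~R. Engelbrecht, and R. Mirollo, ``Hyperbolic geometry of Kuramoto oscillator networks,'' arXiv:1707.00713.
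\bibitem{DF18} H. Dietert and B. Fernandez, Proc. R. Soc. A \textbf{474}, 20180467 (2018).
\bibitem{BP00} S.~V. Breimesser and D.~B. Pearson, Math. Phys. Anal. Geom. \textbf{3}, 385 (2000).
\bibitem{Thi92} H.~R. Thieme, J. Math. Biol. \textbf{30}, 755 (1992); Rocky Mountain J. Math. \textbf{24}, 351 (1994).
\bibitem{MPR15} E. Montbri\'o, D. Paz\'o, and A. Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{CR77} M.~G. Crandall and P.~H. Rabinowitz, Arch. Ration. Mech. Anal. \textbf{67}, 53 (1977).
\bibitem{MS90} R.~E. Mirollo and S.~H. Strogatz, SIAM J. Appl. Math. \textbf{50}, 1645 (1990).
\bibitem{SU00} W. Senn and R. Urbanczik, SIAM J. Appl. Math. \textbf{61}, 1143 (2000).
\end{thebibliography}

\end{document}
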